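# Design Sequences for Convex, Order Reversing Optimality Criteria: A Uniform Rate Without Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a criterion $\Phi$ be finite, convex and order reversing on the positive definite $k\times k$ matrices, and let the design space be compact. No derivatives are assumed, and every optimal design may be singular. A class of design sequences is given along which $\Phi$ decreases to its minimum. Each iteration uses one subgradient and one maximization of a quadratic form over the design space. After an initial period, a computable bound on the error at iteration $n$ is $O(\sqrt{k/n})$, with a constant depending only on the loss caused by halving the sample size. For every information function, efficiency $1-\varepsilon$ is reached and certified in $O(k\log 2k+k/\varepsilon^2)$ iterations, with an absolute constant. For $k$ a power of 2 and $k\le n\le k^2/4096$, the order $\sqrt{k/n}$ is the best possible for $n$-point designs in the worst case. Monotone vertex direction sequences are shown to have no uniform rate.

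## 1. Introduction

This paper carries the convergence theorem of Atwood [4, Theorem 2.1] over to criteria which need not be differentiable, and supplies it with a rate which is uniform over criteria and design spaces.

Let $f$ be a vector of $k$ regression functions on a space $\mathcal X$. A design $\xi$ is a probability measure on $\mathcal X$, with information matrix $M(\xi)=\int ff^T\,d\xi$, and $\Phi[M(\xi)]$ is to be minimized. Atwood assumes that $\Phi$ is convex and twice continuously differentiable at nonsingular information matrices. He proves that his sequences make $\Phi$ converge monotonically to its infimum, even if the optimum is singular. His designs must stay nonsingular, and his condition (2.6) limits how fast optional improvements may bring them toward singularity. No rate is obtained, and the stopping statistic is shown to approach zero only along a subsequence.

Theorem 2.1 below needs no derivatives and puts no restriction on optional improvements. It gives an error bound of order $\sqrt{k/n}$ along the whole sequence. In return, $\Phi$ must be convex and order reversing on all positive definite matrices, so the two sets of hypotheses are not nested. Our class contains both criteria treated in [4], $D_s$- and $L$-optimality, as well as $E$-optimality and the minimax variance criteria. The sequences differ from those of [4]. Some change is necessary, since by Theorem 4.2 no uniform rate holds over Atwood's class of sequences.

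Much is known for particular criteria. Wu and Wynn [16] study convergence with prescribed step lengths. For $D$-optimality, Khachiyan [9] obtained the faster order $k/n$, and Zhao and Freund [17] extended his analysis to logarithmically homogeneous self-concordant barriers. For $D_s$-optimality, Ahipaşaoğlu and Todd [1] prove global and local convergence results under conditions on the behavior of the iterates. The result closest to ours is that of Elbassioni and Makino [6]. In design language, they reach $E$-efficiency $1-\varepsilon$ in $O(k\log\psi+k/\varepsilon^2)$ iterations, where $\psi$ measures the quality of the starting design. Their method uses the matrix $(M-\theta I)^{-1}$, with $\theta$ just below the least eigenvalue of $M$. We obtain a bound of the same form for every information function, given only its subgradients.

There are also general methods. Asgari and Neely [3] use one subgradient and one linear optimization per iteration, and obtain an error proportional to $n^{-1/2}$ times a global Lipschitz constant. The usual design criteria have no such constant. Nesterov's barrier subgradient method [13] avoids Lipschitz constants and has error of order $n^{-1/2}\log n$, but it needs a tractable barrier for the feasible set. Cutting plane methods (see [8], [12]) can achieve iteration bounds logarithmic in $1/\varepsilon$, and so are faster as $\varepsilon\to0$ with $k$ fixed. Their bounds grow at least like the dimension $k(k+1)/2$ of the space of symmetric matrices. The rounding methods of [5] and [2] give good designs on $O(k/\varepsilon^2)$ points, but only after the continuous problem has been solved. We know of no earlier iteration bound for general criteria which is nearly linear in $k$ and free of constants depending on the model.

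Two ideas are borrowed. As in [3], the subgradient is evaluated at a separate variable, tied to the design by a multiplier. As in [13], the iterates come from averaging with a logarithmic barrier. Here the barrier is applied both to that variable and to the multiplier. The step which makes this work is Lemma 2.3, which bounds the growth of both barriers by the error bound itself. It removes the need for a Lipschitz constant and also avoids the factor $\log n$.

## 2. Main results

All matrices in this section are symmetric and $k\times k$. Write $A\ge B$ if $A-B$ is nonnegative definite, $|A|$ for the determinant, and $\langle A,B\rangle=\operatorname{tr}AB$. Let $\mathfrak M$ be the set of information matrices, and let $\xi_x$ be the design concentrated at $x$.

**Assumptions.**

1. $\mathcal X$ is compact, $f$ is continuous, and some design is nonsingular.
2. $\Phi$ is real valued and convex on the positive definite matrices, and is order reversing there: $A\ge B$ implies $\Phi(A)\le\Phi(B)$.

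For singular $M\ge0$ put $\Phi(M)=\lim_{\varepsilon\downarrow0}\Phi(M+\varepsilon I)$, which may be $+\infty$. The extended function is convex and order reversing. It is lower semicontinuous, being a supremum of continuous functions. It therefore has a finite minimum $\Phi_{\rm opt}$ on the compact set $\mathfrak M$. Convexity and lower semicontinuity also show that on $\mathfrak M$ this extension agrees with the one in [4].

Call $H$ a *slope* of $\Phi$ at $N$ if $\Phi(N)<\infty$ and $-H$ is a subgradient, that is,
$$\Phi(M)\ge\Phi(N)-\langle H,M-N\rangle\qquad\text{for all }M\ge0. \tag{2.1}$$
A slope exists at each positive definite $N$. Taking $M=N+uu^T$ in (2.1) shows that every slope is nonnegative definite.

For $G\ge0$ define
$$\sigma(G)=\max_x f^T(x)Gf(x)=\max_{M\in\mathfrak M}\langle G,M\rangle .$$
Finding this maximum, and a point attaining it, will be called a *scan* of $\mathcal X$.

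The rate will involve the number
$$\Lambda=\inf_{M\in\mathfrak M}\Phi(M/2)-\Phi_{\rm opt},$$
which is the loss from using half as many observations. Under Assumptions 1 and 2, $0\le\Lambda<\infty$. The algorithm does not need to know $\Lambda$.

An *information function* [15] is a function $j$ which is positive, concave and homogeneous of degree one on the positive definite matrices. For any such function, $\Phi=-\log j$ satisfies Assumption 2, and $\Lambda=\log2$. The efficiency of a design is $j[M(\xi)]/\max_{\mathfrak M}j=\exp\{\Phi_{\rm opt}-\Phi[M(\xi)]\}$.

We now give the notation for the algorithm. Iteration $t\ge0$ produces:

- a design $\xi'_t$, with information matrix $S_t$;
- positive definite matrices $G_t$ and $N_t$, and a slope $H_t$ at $N_t$;
- a number $\sigma_t\ge\sigma(G_t)$ and a weight $a_t>0$.

The matrices $N_t$ need not belong to $\mathfrak M$. Put $\gamma_t=\langle G_t,N_t\rangle$ and $\tau_t=\langle H_t,N_t\rangle$; both are nonnegative. For $n\ge1$, with sums over $0\le t<n$, define
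$$A_n=\sum a_t,\qquad P_n=\sum a_t(S_t-N_t),\qquad Q_n=\sum a_t(G_t-H_t),$$
$$\zeta_n=A_n^{-1}\sum a_t\xi'_t,\qquad \Gamma_n=\sum a_t(\sigma_t-\tau_t),\qquad \delta_n=\Gamma_n/A_n .$$
A bar denotes the corresponding weighted average; for example, $\bar H_n=A_n^{-1}\sum a_tH_t$. We write $M_n$ for $M(\xi_n)$.

**Algorithm 1.**

*Step 0.* Choose a nonsingular design $\xi_0$ with finite support. Put $\xi'_0=\xi_1=\xi_0$ and $N_0=M_0/2$. Choose a slope $H_0$ at $N_0$, and put $G_0=H_0+k^{-1}M_0^{-1}$. Choose $\kappa\ge\sigma(G_0)$; then $\kappa\ge\langle G_0,M_0\rangle\ge1$. Put
$$\sigma_0=\kappa,\qquad a_0=k/\kappa,\qquad K=1+\log\kappa,\qquad n=1 .$$

*Step 1.* Compute the scalars
$$w_n=1+A_n/k,\quad g_n=\min(w_n,K),\quad v_n=w_n/g_n,\quad r_n=60\sqrt{v_n},\quad \beta_n=g_nr_n, \tag{2.2}$$
and the matrices
$$G_n=\beta_nP_n^{-1},\qquad N_n=\beta_nQ_n^{-1}. \tag{2.3}$$
Choose a slope $H_n$ at $N_n$. Choose a finitely supported design $\xi'_n$ and a number $\sigma_n\ge\sigma(G_n)$ such that
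$$\langle G_n,S_n\rangle\ge(1-1/r_n)\,\sigma_n . \tag{2.4}$$

*Step 2.* Put
$$a_n=g_n/(1+\sigma_n+\gamma_n+\tau_n). \tag{2.5}$$
Thus $\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_n\xi'_n$, where $\alpha_n=a_n/A_{n+1}$.

*Step 3.* Let $\xi_{n+1}$ be any design, singular or not, with
$$\Phi(M_{n+1})\le\min\{\Phi(M_n),\ \Phi[M(\zeta_{n+1})]\}.$$

*Step 4.* Stop if $\delta_{n+1}$ is small enough. Otherwise replace $n$ by $n+1$ and return to Step 1.

One scan suffices for Step 1: take $\sigma_n=\sigma(G_n)$ and concentrate $\xi'_n$ at a maximizing point. Condition (2.4) also permits inexact scans. In Step 3 one may simply keep the better of $\xi_n$ and $\zeta_{n+1}$.

The matrix $P_n/A_n=M(\zeta_n)-\bar N_n$ is the surplus of information over a target $\bar N_n$. Step 1 selects the next point by applying the $D$-optimality rule to this surplus. The target is adjusted in the same way, using the surplus $Q_n/A_n=\bar G_n-\bar H_n$.

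The stopping statistic in [4] is the largest rate of decrease of $\Phi$ toward a one-point design, computed from the gradient at $M_n$. That gradient need not exist here, and we use $\bar H_n$ in place of its negative:
$$\varphi_n=\max_x f^T(x)\bar H_nf(x)-\langle\bar H_n,M_n\rangle .$$
In the theorems the algorithm is understood to run indefinitely.

**Theorem 2.1.** *Under Assumptions 1 and 2, Algorithm 1 is well defined, and for every $n\ge1$,*
$$0\le\Phi(M_n)-\Phi_{\rm opt}\le\delta_n,\qquad 0\le\varphi_n\le\delta_n . \tag{2.6}$$
*There is an absolute constant $C$ such that*
$$\delta_n\le C(1+\Lambda)^{3/2}\sqrt{k/n}\qquad\text{for all }n\ge C(1+\Lambda)\,k\,(1+\log\kappa). \tag{2.7}$$
*In particular $\Phi(M_n)\to\Phi_{\rm opt}$ monotonically, and the whole sequence $\{\varphi_n\}$ converges to $0$.*

The proof uses four lemmas. We first record some consequences of (2.2) and (2.5). For $t\ge1$, the sequences $w_t$, $g_t$, $v_t$ are nondecreasing and at least 1, and $\beta_t=60\sqrt{g_tw_t}$ is strictly increasing. Since $a_0\le k$ and $a_t\le g_t\le w_t$,
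$$w_1\le2,\qquad\beta_1\le120,\qquad w_{t+1}\le2w_t,\qquad v_{t+1}\le2v_t . \tag{2.8}$$

**Lemma 2.1.** *For all $t\ge1$, the matrices $P_t$ and $Q_t$ are positive definite, $P_{t+1}\ge P_t/2$, $Q_{t+1}\ge Q_t/2$, and*
$$a_t(\sigma_t-\gamma_t)\le\beta_t\log\frac{|P_{t+1}|}{|P_t|}+\frac{2g_t}{r_t}, \tag{2.9}$$
$$a_t(\gamma_t-\tau_t)\le\beta_t\log\frac{|Q_{t+1}|}{|Q_t|}+\frac{g_t}{r_t}. \tag{2.10}$$

**Proof.** The matrices
$$P_1=\frac{k}{2\kappa}M_0,\qquad Q_1=\frac1\kappa M_0^{-1} \tag{2.11}$$
are positive definite. Suppose that $P_t$ and $Q_t$ are. By (2.3), $P_{t+1}=P_t^{1/2}(I+X)P_t^{1/2}$, where
$$X=(a_t/\beta_t)\,G_t^{1/2}(S_t-N_t)G_t^{1/2}.$$
This is a difference of two nonnegative definite matrices whose traces sum to at most $a_t(\sigma_t+\gamma_t)/\beta_t\le1/r_t$. So the absolute values of the eigenvalues of $X$ sum to at most $1/r_t<1/2$, and $P_{t+1}\ge P_t/2$.

Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
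$$\beta_t\log|I+X|\ge\beta_t\operatorname{tr}X-\beta_t/r_t^2=a_t(\langle G_t,S_t\rangle-\gamma_t)-g_t/r_t .$$
Now (2.9) follows from (2.4) and $a_t\sigma_t\le g_t$.

For $Q_{t+1}$ apply the same argument to $(a_t/\beta_t)N_t^{1/2}(G_t-H_t)N_t^{1/2}$, whose trace is exactly $a_t(\gamma_t-\tau_t)/\beta_t$. $\square$

**Lemma 2.2.** *For $n\ge1$ we have $\sigma(\bar H_n)\le\bar\sigma_n$ and*
$$\Phi(M)\ge\Phi(M_n)+\bar\sigma_n-\langle\bar H_n,M\rangle-\delta_n\qquad\text{for all }M\ge0. \tag{2.12}$$
*Moreover (2.6) holds, and*
$$\bar\sigma_n\le2\Lambda+2\delta_n,\qquad\bar\tau_n\le2\Lambda+\delta_n . \tag{2.13}$$

**Proof.** Since $Q_n\ge0$, we have $\bar H_n\le\bar G_n$, and so $\sigma(\bar H_n)\le\sigma(\bar G_n)\le\bar\sigma_n$. Since $P_n\ge0$, we have $M(\zeta_n)\ge\bar N_n$, and so
$$\Phi(M_n)\le\Phi[M(\zeta_n)]\le\Phi(\bar N_n)\le A_n^{-1}\sum_{t<n}a_t\Phi(N_t).$$
Averaging (2.1) over the pairs $(N_t,H_t)$ now gives $\Phi(M)\ge\Phi(M_n)+\bar\tau_n-\langle\bar H_n,M\rangle$. This is (2.12), because $\bar\tau_n=\bar\sigma_n-\delta_n$.

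The lower bounds in (2.6) hold because $M_n\in\mathfrak M$. For the upper bounds, let $M$ in (2.12) be first an optimal matrix and then $M_n$.

Finally, apply (2.12) to $M/2$ with $M\in\mathfrak M$. This gives $\Phi(M/2)\ge\Phi_{\rm opt}+\bar\sigma_n/2-\delta_n$. Taking the infimum over $M$ yields (2.13). $\square$

The next lemma compares the current surpluses with all the earlier ones.

**Lemma 2.3.** *For $n\ge1$,*
$$\sum_{t<n}a_t\big(\langle G_t,P_n\rangle+\langle N_t,Q_n\rangle\big)\le A_n\Gamma_n .$$

**Proof.** The left side equals
$$\sum_{t<n}\sum_{i<n}a_ta_i\big(\langle G_t,S_i\rangle-\langle G_t,N_i\rangle+\langle G_i,N_t\rangle-\langle H_i,N_t\rangle\big).$$
The two middle terms cancel in the double sum, and $\langle G_t,S_i\rangle\le\sigma_t$. Adding the inequalities (2.1) for $(N,M)=(N_t,N_i)$ and for $(N,M)=(N_i,N_t)$ gives
$$\langle H_i,N_t\rangle+\langle H_t,N_i\rangle\ge\tau_t+\tau_i .$$
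Hence the double sum is at most $A_n\sum a_t\sigma_t-A_n\sum a_t\tau_t$. $\square$

**Lemma 2.4.** *Let $R_n=k(4\beta_n+600K)$ and $E_n=\sum_{t=1}^{n-1}g_t/r_t$. For $n\ge1$,*
$$\Gamma_n\le2k+4R_n+6E_n, \tag{2.14}$$
$$\sum_{t=1}^{n-1}a_t(\gamma_t-\tau_t)\le R_n+\tfrac12\Gamma_n+E_n . \tag{2.15}$$

**Proof.** Let $b_0=\beta_1$, and $b_t=\beta_{t+1}-\beta_t$ for $t\ge1$. All these numbers are positive. Summation by parts gives
$$U_n:=\sum_{t=1}^{n-1}\beta_t\log\frac{|P_{t+1}|}{|P_t|}=\sum_{t=0}^{n-1}b_t\log\frac{|P_n|}{|P_{t+1}|}.$$
Define $V_n$ in the same way, with $Q$ in place of $P$.

Let $\theta_0=1/\kappa$, and $\theta_t=\beta_t$ for $t\ge1$. Then for all $t\ge0$,
$$P_{t+1}^{-1}\le2G_t/\theta_t,\qquad Q_{t+1}^{-1}\le2N_t/\theta_t . \tag{2.16}$$
For $t\ge1$ this follows from Lemma 2.1 and (2.3). For $t=0$ it follows from (2.11), $G_0\ge k^{-1}M_0^{-1}$ and $N_0=M_0/2$.

For positive definite $Z$ and any $c>0$, we have $\log|Z|\le k\log(c/e)+c^{-1}\operatorname{tr}Z$. Apply this with
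$$Z=P_{t+1}^{-1/2}P_nP_{t+1}^{-1/2},\qquad c=c_t:=\frac{4b_tA_n}{\theta_ta_t},$$
and likewise for $Q$. Writing $R=k\sum_{t<n}b_t\log(c_t/e)$ and using (2.16), we obtain
$$U_n\le R+\frac1{2A_n}\sum_{t<n}a_t\langle G_t,P_n\rangle,\qquad V_n\le R+\frac1{2A_n}\sum_{t<n}a_t\langle N_t,Q_n\rangle .$$
Both sums are nonnegative, so Lemma 2.3 gives
$$U_n+V_n\le2R+\tfrac12\Gamma_n,\qquad V_n\le R+\tfrac12\Gamma_n . \tag{2.17}$$

We next show that $R\le R_n$. The ratio $\beta_t/w_t=60/\sqrt{v_t}$ is nonincreasing. So for $1\le t<n$,
$$b_t\le\beta_t\,\frac{w_{t+1}-w_t}{w_t}=\frac{\beta_ta_t}{kw_t}.$$
By (2.8), and because $\beta_t^2/w_t=3600g_t$ is nondecreasing,
$$c_t\le\frac{4w_n}{w_t}\le\frac{8w_n}{w_{t+1}}\le8\Big(\frac{\beta_n}{\beta_{t+1}}\Big)^2 .$$
For $t=0$ we have similarly $c_0\le4\beta_1\kappa^2w_n\le8\beta_1\kappa^2(\beta_n/\beta_1)^2$. Also $\sum_{t<n}b_t=\beta_n$, and
$$\sum_{t<n}b_t\log(\beta_n/\beta_{t+1})\le\int_0^{\beta_n}\log(\beta_n/u)\,du=\beta_n .$$
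Therefore
$$R/k\le\big(2+\log(8/e)\big)\beta_n+\beta_1\log(\beta_1\kappa^2)\le4\beta_n+600K,$$
where we used $\beta_1\le120$.

Now add (2.9) and (2.10), and sum over $1\le t<n$. The term $t=0$ of $\Gamma_n$ is at most $a_0\sigma_0=k$. Hence, by (2.17),
$$\Gamma_n\le k+U_n+V_n+3E_n\le k+2R_n+\tfrac12\Gamma_n+3E_n,$$
which gives (2.14). Summing (2.10) alone and using (2.17) gives (2.15). $\square$

**Proof of Theorem 2.1.** The algorithm is well defined by Lemma 2.1, monotonicity follows from Step 3, and (2.6) is in Lemma 2.2. It remains to prove (2.7), and the main task is to show that the weights $a_t$ are not too small on average.

Put $\ell=1+\Lambda$ and $T_n=\sum_{t=1}^{n-1}g_t$. By (2.5), then (2.13) and (2.15), and then (2.14),
$$\begin{aligned}
T_n&=\sum_{t=1}^{n-1}a_t(1+\sigma_t+2\tau_t)+\sum_{t=1}^{n-1}a_t(\gamma_t-\tau_t)\\
&\le(1+6\Lambda)A_n+\tfrac92\Gamma_n+R_n+E_n\\
&\le(1+6\Lambda)A_n+9k+19R_n+28E_n .
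\end{aligned}$$
Since $r_t\ge60$, we have $28E_n\le T_n/2$. Also $A_n\le kKv_n$ and $\beta_n\le60K\sqrt{v_n}$, so that $R_n\le840kK\sqrt{v_n}$. Thus there is an absolute constant $C_1\ge1$ with
$$T_n\le C_1\ell kKv_n\qquad\text{for all }n\ge1. \tag{2.18}$$

By (2.18) and (2.8), $T_{t+1}\le2C_1\ell kKv_t$ for $t\ge1$. Consequently
$$E_n\le\sum_{t=1}^{n-1}\frac{g_t}{\sqrt{v_t}}\le\sqrt{2C_1\ell kK}\sum_{t=1}^{n-1}\frac{T_{t+1}-T_t}{\sqrt{T_{t+1}}}\le2\sqrt{2C_1\ell kK\,T_n}\le3C_1\ell kK\sqrt{v_n}.$$
Substituting in (2.14), we find an absolute constant $C_2$ with
$$\Gamma_n\le C_2\ell kK\sqrt{v_n}. \tag{2.19}$$

Let $m=\lceil2C_1\ell kK\rceil+1$. Since $T_n\ge n-1$, inequality (2.18) shows that $v_n\ge2$ for $n\ge m$. For these $n$ it follows that $g_n=K$, that $w_n=Kv_n\ge2$, and that
$$A_n=k(w_n-1)\ge kKv_n/2 .$$
For $n\ge2m$ we then have $T_n\ge(n-m)K\ge nK/2$. A second use of (2.18) gives $v_n\ge n/(2C_1\ell k)$. By (2.19),
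$$\delta_n=\frac{\Gamma_n}{A_n}\le\frac{2C_2\ell}{\sqrt{v_n}}\le2C_2\sqrt{2C_1}\;\ell^{3/2}\sqrt{k/n}\qquad(n\ge2m).$$
As $2m\le8C_1\ell kK$, this proves (2.7). $\square$

The constant $C$ produced by this proof is large, and no claim is made about speed in small problems. The stopping rule does not involve $C$, since $\delta_n$ is computed during the run. If a positive upper bound $\Lambda'$ for $\Lambda$ is known, one may run the algorithm on $\Phi/\Lambda'$. The error in $\Phi$ after the initial period is then $O(\Lambda'\sqrt{k/n})$.

For nonsingular $\xi$ let $\bar d(\xi)=\max_xf^T(x)M^{-1}(\xi)f(x)$.

**Corollary 2.1.** *Let Assumption 1 hold, and let $\Phi=-\log j$ for an information function $j$. Then $\kappa=3\bar d(\xi_0)$ is admissible in Step 0. With this choice there is an absolute constant $C'$ such that*
$$\text{efficiency of }\xi_n\ \ge\ 1-\delta_n\ \ge\ 1-C'\sqrt{k/n}\qquad\text{for all }n\ge C'k\log\big(3\bar d(\xi_0)\big).$$

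**Proof.** Let $H$ be a slope at a positive definite $N$. Taking $M=uN$ in (2.1) gives $\log u\le(u-1)\langle H,N\rangle$ for all $u>0$, so $\langle H,N\rangle=1$. Thus $N^{1/2}HN^{1/2}$ is nonnegative definite with trace 1, and $H\le N^{-1}$. In particular $G_0\le3M_0^{-1}$. Now apply Theorem 2.1 with $\Lambda=\log2$, and use $e^{-\delta}\ge1-\delta$. $\square$

As in [4], the convergence theorem leads to an equivalence theorem. Here it also covers singular designs. Characterizations of this type by subgradients are well known; see Pukelsheim [15]. The additional content is that the algorithm supplies the required matrix.

**Theorem 2.2.** *Under Assumptions 1 and 2 the sequence $\{\bar H_n\}$ is bounded. Let $H$ be any of its limit points. For any design $\xi$, singular or not, the following are equivalent.*

(i) *$\xi$ is $\Phi$-optimal.*

(ii) *$H$ is a slope at $M(\xi)$, and $\max_xf^T(x)Hf(x)=\langle H,M(\xi)\rangle$.*

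**Proof.** We have $\bar H_n\ge0$, and $\langle\bar H_n,M_0\rangle\le2\Lambda+2\delta_n$ by Lemma 2.2. This gives boundedness. Replace $\bar\sigma_n$ by $\sigma(\bar H_n)$ in (2.12) and pass to the limit:
$$\Phi(M)\ge\Phi_{\rm opt}+\sigma(H)-\langle H,M\rangle\qquad\text{for all }M\ge0. \tag{2.20}$$
If $\xi$ is optimal, the choice $M=M(\xi)$ forces $\sigma(H)=\langle H,M(\xi)\rangle$. Then (2.20) says that $H$ is a slope at $M(\xi)$. Conversely, (ii) and (2.1) give $\Phi(M)\ge\Phi[M(\xi)]$ for every $M\in\mathfrak M$. $\square$

## 3. Techniques for starting and running the algorithm

**A. The starting design.** The dependence on $\xi_0$ in Corollary 2.1 can be removed. We combine a greedy start, of the kind used by Kumar and Yıldırım [11], with the $D$-optimality steps of [7] and [9]. The argument is standard and is included for completeness.

**Lemma 3.1.** *Under Assumption 1, at most $k+6k\log k+1$ scans produce a nonsingular design $\xi_0$ with $\bar d(\xi_0)\le2k$. Each scan adds at most one support point.*

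**Proof.** For $i=1,\dots,k$, choose $x_i$ to maximize the distance from $f(x)$ to the span of $f(x_1),\dots,f(x_{i-1})$. This takes one scan, and the maximal distance $\rho_i$ is positive. Let $u_1,\dots,u_k$ be the resulting Gram–Schmidt basis. Then $(u_i^Tf(x))^2\le\rho_i^2$ for all $x$, so Hadamard's inequality gives $|M|\le\prod\rho_i^2$ on $\mathfrak M$. The uniform design on $x_1,\dots,x_k$ has determinant $k^{-k}\prod\rho_i^2$.

Start from that design. While $\bar d(\xi)>2k$, replace $\xi$ by $(1-\alpha)\xi+\alpha\xi_x$, where $\alpha=1/(2k)$ and $x$ attains $\bar d(\xi)$. The determinant is multiplied by
$$(1-\alpha)^{k-1}\big(1-\alpha+\alpha\bar d(\xi)\big)\ge(1-\alpha)^{k-1}(2-\alpha)\ge2(1-\alpha)^{k-1/2}\ge2e^{-1/2}>e^{1/6}.$$
So there are at most $6k\log k$ replacements. $\square$

**Theorem 3.1.** *Let Assumption 1 hold, let $j$ be any information function, and let $0<\varepsilon<1$. A design of efficiency at least $1-\varepsilon$ can be found, and its efficiency certified, with*
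$$O(k\log2k+k/\varepsilon^2)$$
*scans and slope evaluations. The same bound holds for the number of support points. The implied constant is absolute.*

**Proof.** Take $\xi_0$ from Lemma 3.1. Use exact scans and one-point designs in Step 1, and keep the better of $\xi_n$ and $\zeta_{n+1}$ in Step 3. Stop when $\delta_n\le\varepsilon$, and apply Corollary 2.1. $\square$

**B. Slopes.** Apart from the scan and the evaluation of $\Phi$ and its slope, the matrix updates in an iteration take $O(k^3)$ arithmetic operations. Table I gives slopes for four criteria of the form $-\log j$. In it, $N_{22}$ is the block belonging to the $k-s$ nuisance parameters, $L\ge0$ is nonzero, and $\mathcal Z$ is a compact set of nonzero vectors. The last two criteria are in general not differentiable. All but the third can have singular optimal designs.

*Table I. Slopes of some criteria*

| Criterion | $\Phi(N)$ | A slope at $N$ |
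|---|---|---|
| $D_s$ | $-s^{-1}\log(\det N/\det N_{22})$ | $s^{-1}[N^{-1}-\operatorname{diag}(0,N_{22}^{-1})]$ |
| $L$ | $\log\operatorname{tr}LN^{-1}$ | $N^{-1}LN^{-1}/\operatorname{tr}LN^{-1}$ |
| $E$ | $-\log\lambda_{\min}(N)$ | $uu^T/\lambda_{\min}(N)$, with $u$ a unit eigenvector for $\lambda_{\min}(N)$ |
| minimax variance | $\log\max_{z\in\mathcal Z}z^TN^{-1}z$ | $N^{-1}zz^TN^{-1}/z^TN^{-1}z$, with $z$ a maximizer |

**C. Changing weights and support points.** Any of the devices in [4, Section 3] may be used in Step 3, provided the inequality of that step holds. One may also optimize the weights completely, merge points, or delete points until the design is singular. No counterpart of Atwood's condition (2.6) is needed. The reason is that Step 1 uses $P_n$ and $Q_n$, which Step 3 does not alter.

## 4. Examples

Both examples use Kiefer's criteria [10], in the logarithmic form
$$\Phi_p(M)=p^{-1}\log\big(k^{-1}\operatorname{tr}M^{-p}\big)\quad(1\le p<\infty),\qquad\Phi_\infty(M)=-\log\lambda_{\min}(M).$$
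Each is $-\log j$ for an information function $j$ [15], and
$$\Phi_\infty-p^{-1}\log k\le\Phi_p\le\Phi_\infty . \tag{4.1}$$
For finite $p$ the criterion is smooth, and the convergence theorem of [4] applies to it.

**A. Sharpness of the rate.** Nikolov, Singh and Tantipongpipat [14] showed that exact designs may need order $k/\varepsilon^2$ observations to reach $E$-efficiency $1-\varepsilon$. We need a version with arbitrary weights, and give a direct proof.

**Theorem 4.1.** *Let $k$ be a power of 2, and let $k\le n\le k^2/4096$. There is a finite design space satisfying Assumption 1 on which every design $\xi$ with at most $n$ support points has*
$$\Phi_p[M(\xi)]-\min_{\mathfrak M}\Phi_p\ge\tfrac1{100}\sqrt{k/n}\qquad\text{whenever }100\sqrt{n/k}\,\log k\le p\le\infty .$$

**Proof.** Let $m=k/2$, and let $(h_{ij})$ be an $m\times m$ Hadamard matrix. Take $\mathcal X=\{1,\dots,m\}^2$ and $f(i,j)=e_i+h_{ij}e_{m+j}$, where the $e_i$ are the coordinate vectors. Then
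$$mM(\xi)=\begin{bmatrix}D_1&W\\W^T&D_2\end{bmatrix},\qquad W_{ij}=m\,h_{ij}\,\xi(i,j).$$
Here $D_1$ and $D_2$ are diagonal, and their entries are the absolute row sums and column sums of $W$. Each has trace $m$. For the uniform design, $D_1=D_2=I$ and $W$ has operator norm $m^{-1/2}$. The least eigenvalue of $mM$ is then $1-m^{-1/2}$.

Now let $\xi$ have at most $n$ support points, and write $\lambda_{\min}[mM(\xi)]=1-\varepsilon$, where $\varepsilon\ge0$. We claim that
$$\varepsilon\ge\varepsilon_0:=\tfrac1{16}\sqrt{m/n}. \tag{4.2}$$
Since $\varepsilon_0<1/8$, we may suppose that $\varepsilon\le1/8$. The diagonal entries of $D_1-(1-\varepsilon)I$ are nonnegative and sum to $\varepsilon m$. At most $m/8$ of them exceed $8\varepsilon$. Delete the corresponding rows of $W$; their absolute entries sum to at most $m/8+\varepsilon m\le m/4$. Delete columns in the same way, using $D_2$. The absolute entries of the remaining matrix $W_0$ sum to at least $m/2$.

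The matrix $mM(\xi)-(1-\varepsilon)I$ is nonnegative definite. Its principal submatrix on the remaining indices has off-diagonal block $W_0$ and diagonal blocks at most $8\varepsilon I$. So $W_0$ has operator norm at most $8\varepsilon$. It has rank at most $m$ and at most $n$ nonzero entries. By the Cauchy–Schwarz inequality,
$$\frac{(m/2)^2}{n}\le\operatorname{tr}W_0^TW_0\le64\varepsilon^2m,$$
which proves (4.2).

The condition $n\le m^2/1024$ gives $m^{-1/2}\le\varepsilon_0/2$. Hence
$$\Phi_\infty[M(\xi)]-\min_{\mathfrak M}\Phi_\infty\ge\log\frac{1-\varepsilon_0/2}{1-\varepsilon_0}\ge\frac{\varepsilon_0}2\ge\frac1{46}\sqrt{k/n}.$$
By (4.1), replacing $\Phi_\infty$ by $\Phi_p$ lowers the left side by at most $p^{-1}\log k\le\frac1{100}\sqrt{k/n}$. The result follows. $\square$

Thus the rate obtained from Corollary 2.1 and Lemma 3.1 is optimal up to a constant factor, in the worst case over criteria and design spaces, among all methods which add a bounded number of support points per scan. This holds for $k$ a power of 2 and for $n$ between constant multiples of $k\log k$ and $k^2$. No bound based on support size can extend beyond order $k^2$, by Carathéodory's theorem.

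**B. Monotone vertex direction sequences.** Call a sequence a *monotone vertex direction sequence* if $\xi_{t+1}=(1-\alpha_t)\xi_t+\alpha_t\xi_{x_t}$ with $0\le\alpha_t\le1$, and $\Phi(M_t)$ is nonincreasing. The algorithm of [4] produces such a sequence when it adds mass at one point per iteration and omits its optional third step.

Let $k=2$, $\mathcal X=\{e_1,e_2,e_1/2,e_2/2\}$ and $f(x)=x$. Let $\xi_0$ be uniform on $e_1/2$ and $e_2/2$. Then $M_0=I/8$ and $\bar d(\xi_0)=8$.

**Theorem 4.2.** *In this model, fix any $n$. For all sufficiently large finite $p$, every monotone vertex direction sequence for $\Phi_p$ starting at $\xi_0$ has*
$$\Phi_p(M_n)-\min_{\mathfrak M}\Phi_p\ge1 .$$

**Proof.** Suppose that violating sequences exist for arbitrarily large $p$. Pass to a subsequence of values of $p$ along which, for each $t<n$, the point $x_t$ is constant and $\alpha_t$ converges to some $\alpha_t^\circ$. Then each $M_t$, $t\le n$, converges to some $M_t^\circ$. Monotonicity and (4.1) give $\lambda_{\min}(M_t^\circ)\ge1/8$.

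If $M_t^\circ=I/8$, then $\lambda_{\min}(M_{t+1}^\circ)=(1-\alpha_t^\circ)/8$, because the added matrix has rank one. This forces $\alpha_t^\circ=0$. By induction $M_n^\circ=I/8$, and so $\Phi_p(M_n)\to\log8$. But $\min_{\mathfrak M}\Phi_p\le\Phi_p(I/2)=\log2$, and $\log4>1$. This is a contradiction. $\square$

In the same model, Corollary 2.1 gives Algorithm 1 an error of $O(n^{-1/2})$, uniformly in $1\le p\le\infty$.
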